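\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\takeaway}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Takeaway #1:} #2}}\par\medskip}

\title{On Adversarial Consistency in Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training minimizes the worst-case value of a surrogate loss in the hope of minimizing the worst-case classification error. The surrogates for which this always works have been characterized for two classes. We characterize them for any number $K$ of classes, among all continuous symmetric losses that charge the predicted label the least. Viewing adversarial training as multi-distribution learning, we show that the answer is governed by a generalized entropy of the loss, which must be affine on an interval that collapses to a point when $K=2$. Every consistent surrogate then satisfies a linear excess risk bound, and we find its optimal constant. For example, the loss $1-\softmax_y^{\gamma}$ is adversarially consistent exactly when $\gamma>\log_2K$. We also show that with three classes, exact minimization of the adversarial cross-entropy can drive the robust accuracy arbitrarily close to zero, however ties are broken.
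\end{abstract}

\section{Introduction}

Classifiers are trained with one loss and judged by another. Without an adversary, this practice rests on a complete theory that says which surrogate losses recover the Bayes classifier, for two classes \citep{bartlett2006} and for many \citep{zhang2004,tewari2007}. \emph{Adversarial training} \citep{madry2018} replaces the loss at each example by its supremum over a small ball. A surrogate is \emph{adversarially consistent} if minimizing this objective also minimizes the robust classification error. The classical theory does not decide this property, because overlapping balls couple the predictions at different inputs.

For two classes the question is settled. \citet{meunier2022} showed that no convex margin loss is adversarially consistent. \citet{frank2023} then proved that a margin loss $\phi$ is adversarially consistent if and only if $\inf_\alpha[\phi(\alpha)+\phi(-\alpha)]<2\phi(0)$, that is, if a tie is never an optimal prediction. Their argument uses a special feature of two classes: one attack is optimal for the surrogate and for the classification error at once. With more classes, particular ramp-like losses have guarantees \citep{awasthi2022,mao2023}, but to our knowledge the characterization has remained open.

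We approach the problem through an idea of \citet{verma2024}, who study multi-distribution learning (MDL). Building on \citet{grunwald2004}, they describe worst-case learning by the distribution of maximum generalized entropy. They point out that the resulting guarantee passes from the training loss to another cost when both select the same distribution. Adversarial training is MDL over the set of attacks, so consistency should be a constraint on the entropy of the surrogate. We identify that constraint exactly.

\paragraph{Summary of Results} 1. Theorem~\ref{thm:main} gives a necessary and sufficient condition for adversarial consistency, for every $K\geq2$ and every $\ell_p$ threat model. 2. The same theorem shows that each consistent surrogate bounds the excess robust error linearly, and gives the best constant. 3. Section~\ref{sec:consequences} derives sharp thresholds for softmax and sigmoid losses. It also exhibits losses that never favor a tie and are consistent for two classes, but fail for three. 4. Proposition~\ref{prop:ce} shows that the multiclass failure of cross-entropy, unlike the binary one, cannot be repaired by breaking ties well.

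\section{Background}

We first fix the setting, and then recall how generalized entropy controls worst-case risk.

\paragraph{Notation and Adversarial Training} Fix $K\geq2$, a norm on $\R^d$ and a radius $\epsilon>0$. Let $B(x)$ be the closed ball of radius $\epsilon$ about $x$. Labeled points $z=(x,y)$ are drawn from a Borel distribution $P$ on $\R^d\times[K]$. A score vector $s\in\R^K$ predicts $\pred(s)$, the first index at which $s$ is largest. A surrogate is a map $\ell:\R^K\to[0,\infty)^K$, where $\ell_y(s)$ is the loss when the label is $y$. For a Borel function $f:\R^d\to\R^K$, put
\[
R(f)=P\big[\exists x'\in B(x):\ \pred f(x')\neq y\big],
\qquad
R_\ell(f)=\E\sup_{x'\in B(x)}\ell_y(f(x')).
\]
Such suprema are universally measurable \citep{bertsekas1978}, and we work with the completion of $P$. The infima of the two risks over all Borel $f$ are $R^*$ and $R_\ell^*$.

\subsection{Surrogates and Consistency}

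\begin{definition}
\textit{(Adversarial consistency)}. A surrogate $\ell$ is adversarially consistent on a given normed space if, for every $P$ and every sequence $(f_n)$, $R_\ell(f_n)\to R_\ell^*$ implies $R(f_n)\to R^*$.
\end{definition}

\begin{definition}
\textit{(Regular surrogate)}. A surrogate is regular if it is continuous, if permuting the entries of $s$ permutes those of $\ell(s)$ in the same way, and if $s_y=\max_js_j$ implies $\ell_y(s)=\min_j\ell_j(s)$.
\end{definition}

All surrogates below are regular. They need not be convex or bounded. The class contains cross-entropy and every other continuous, non-negative, non-increasing function of $\softmax_y(s)$. For such a function $\phi$ on $\R$, it also contains the pairwise loss $\sum_{j\neq y}\phi(s_y-s_j)$, the one-versus-all loss $\phi(s_y)+\sum_{j\ne y}\phi(-s_j)$, and the \emph{margin loss} $\phi(s_y-\max_{j\neq y}s_j)$.

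\subsection{Generalized Entropy and Worst-Case Risk}

The generalized entropy of a label distribution $q$ is the concave function $H_\ell(q)=\inf_s\sum_yq_y\ell_y(s)$. An \emph{attack} is a distribution $Q$ obtained from $P$ by moving each input by at most $\epsilon$, possibly at random. Every attack gives a lower bound,
\begin{equation}\label{eq:entropy}
R_\ell(f)\ \geq\ \E_Q\,\ell_y(f(x))\ \geq\ \E_Q\,H_\ell\big(Q(\cdot\mid x)\big).
\end{equation}
When the game has a saddle point, the attack $Q^*$ of maximum entropy makes this bound equal to $R_\ell^*$, and an optimal predictor is a Bayes predictor for $Q^*$ \citep{grunwald2004,verma2024}.

We cannot assume a saddle point, because consistent surrogates turn out to be non-convex. We will instead apply the reasoning behind \eqref{eq:entropy} after fixing which points are to be classified correctly.

\section{Adversarial Training as MDL}\label{sec:mdl}

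Two labeled points \emph{conflict} if their labels differ and their balls meet. A set of labeled points is \emph{independent} if it contains no conflicting pair. The following fact is well known for finite samples \citep{yang2020}.

\begin{lemma}\label{lem:independent}
\textit{(Optimal robust accuracy)}. $1-R^*$ is the supremum of $P(I)$ over measurable independent sets $I$, and also over compact ones.
\end{lemma}
\begin{proof}
The points that $f$ classifies correctly on their whole ball form an independent set. By inner regularity the two suprema agree. If $I$ is compact and independent, the sets $N_y(I)=\bigcup_{x:(x,y)\in I}B(x)$ are compact and pairwise disjoint. Predicting $y$ on $N_y(I)$ gives robust accuracy at least $P(I)$.
\end{proof}

\paragraph{Entropy under a Commitment} A predictor that is robustly correct at a point must predict that point's label throughout its ball, even where the attacker has assembled more mass of another label. The next definition measures the price of doing so.

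\begin{definition}
\textit{(Committed entropy)}. Let $m_1(s)\leq m_2(s)$ be the two smallest entries of $\ell(s)$. The committed entropy and the tie level of $\ell$ are
\[
G(r)=\inf_s\,[m_1(s)+r\,m_2(s)]\quad(r>0),\qquad \tau=\inf_sm_2(s).
\]
\end{definition}

Thus $G(r)$ is the Bayes risk for two labels of masses $1$ and $r$, when the first label must be predicted. It is finite and concave. For $r\leq1$ the commitment costs nothing, and $G(r)$ is $1+r$ times the generalized entropy of that two-label distribution.

\paragraph{Finite Instances} An \emph{instance} is a finite graph whose vertices $v$ carry weights $w_v>0$, labels $y_v$ and positions $x_v$. We require that adjacent vertices have different labels, that the balls of non-adjacent vertices be disjoint, and that the balls of each clique have a common point. On instances we compute risks with the unnormalized weights unless stated otherwise.

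Let $C_y$ be the closure in $[0,\infty]^K$ of $\{\ell(s):s_y>s_j\text{ for all }j\neq y\}$. By continuity it contains $\ell(s)$ whenever $s_y$ is a largest score.

\begin{definition}
\textit{(Profile)}. A profile assigns a level $t_v\in[0,\infty)$ to each vertex. It also assigns to each maximal clique $e$ a label $\pi_e$ and a vector $c^e\in C_{\pi_e}$, with $c^e_{y_v}\leq t_v$ for all $v\in e$. Its cost is $\sum_vw_vt_v$. A vertex $v$ is a \emph{winner} if $\pi_e=y_v$ for all $e\ni v$.
\end{definition}

\begin{lemma}\label{lem:profile}
\textit{(Every optimal classifier must be optimal for the surrogate)}. Fix an instance.
\begin{enumerate}
\item[(i)] For every profile and $\eta>0$, some $f$ has $R_\ell(f)\leq\text{cost}+\eta$ and is robustly correct only at winners. In particular, every profile costs at least $R_\ell^*$.
\item[(ii)] If $\ell$ is adversarially consistent, then for every maximum-weight independent set $I$ there is a profile of cost $R_\ell^*$ in which all vertices of $I$ are winners.
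\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each maximal clique $e$, choose $s^e$ with prediction $\pi_e$ and $\ell_{y_v}(s^e)\leq t_v+\eta/\sum_uw_u$ for all $v\in e$. The vertices whose balls contain a given $x'$ form a possibly empty clique. Let $f(x')=s^e$ for the first maximal clique $e$ containing it. This gives the risk bound. At a common point of the balls of $e$ the prediction is $\pi_e$, so every non-winner is misclassified somewhere in its ball.

(ii) Multiply the weights on $I$ by $1+\eta$. This makes $I$ the unique maximum-weight independent set. By consistency and finiteness, a minimizing sequence for the new surrogate risk is eventually robustly correct exactly on $I$. So some $f_\eta$ is robustly correct on $I$ and, for the original weights, has $R_\ell(f_\eta)\leq(1+\eta)R_\ell^*+\eta$. Let $t_v$ be the worst-case loss of $f_\eta$ at $v$, and read off $\pi_e$ and $c^e$ at a common point of the balls of $e$. In this profile all of $I$ wins. The levels stay bounded as $\eta\to0$ and the sets $C_y$ are compact. A subsequence therefore converges to a profile in which all of $I$ wins and whose cost is at most $R_\ell^*$. By (i) the cost equals $R_\ell^*$.
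\end{proof}

We now bound the cost of a profile from below, as in \eqref{eq:entropy}. The attacker moves the weight of the losing vertices into the balls of the winners.

\begin{lemma}\label{lem:attack}
\textit{(Entropy lower bound)}. In any profile, if $u$ is a winner and $v$ is adjacent to $u$, then
\begin{equation}\label{eq:edge}
t_v\geq\tau\qquad\text{and}\qquad t_u+r\,t_v\geq G(r)\quad\text{for all }r>0.
\end{equation}
Let $J$ be a set of winners, and let each vertex of a disjoint set $S$ divide its weight among its neighbors in $J$. Suppose $u\in J$ receives weight $r_uw_u>0$, and let $t'_u$ be the least level among the vertices that send it weight. Then
\begin{equation}\label{eq:attack}
\sum_{v\in J\cup S}w_vt_v\ \geq\ \sum_{u\in J}w_u(t_u+r_ut'_u)\ \geq\ \sum_{u\in J}w_uG(r_u).
\end{equation}
\end{lemma}
\begin{proof}
Take a maximal clique $e$ containing $u$ and $v$. Then $c^e$ is a limit of vectors $\ell(s)$ with $\ell_{y_u}(s)=m_1(s)$ and $\ell_{y_v}(s)\geq m_2(s)$. This gives \eqref{eq:edge}. Grouping the weight of $S$ by its recipient gives \eqref{eq:attack}.
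\end{proof}

We call $r_u$ the \emph{load} on $u$. For upper bounds, let $(a_r,b_r)$ be a limit point of $(m_1,m_2)$ along a minimizing sequence for $G(r)$. Then $a_r+rb_r=G(r)$, $0\leq a_r\leq b_r$ and $\tau\leq b_r$. By symmetry and compactness, for any labels $y\neq y'$ the set $C_y$ contains a vector with $(c_y,c_{y'})=(a_r,b_r)$, and a vector with $c_y\leq c_{y'}=\tau$. So a maximal clique $e=\{u,v\}$ has an admissible pair $(\pi_e,c^e)$ whenever
\begin{equation}\label{eq:serve}
t_u\geq a_r\text{ and }t_v\geq b_r\text{ for some }r,\qquad\text{or}\qquad t_u,t_v\geq\tau .
\end{equation}
In the second case either of the two labels can be chosen as $\pi_e$.

\takeaway{1}{Once the correctly classified points are fixed, each attack bounds the surrogate risk from below by a committed entropy. Consistency forces all optimal classifiers to have the same least surrogate risk, however differently they can be attacked.}

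\section{Consistency in Multiclass Adversarial Training}

The characterization asks for one prediction that is optimal at two different loads.

\begin{definition}\label{def:anchor}
\textit{(Anchor)}. A pair $0\leq a\leq b<\infty$ is an anchor of $\ell$ if
\begin{enumerate}
\item[(A1)] for every $\eta>0$ some $s$ has $\ell_1(s)\leq a+\eta$ and $\ell_j(s)\leq b+\eta$ for all $j\neq1$; and
\item[(A2)] $G(1)=a+b$ and $G(K-1)=a+(K-1)b$.
\end{enumerate}
The \emph{tie gap} of $\ell$ is $\kappa=K\tau-G(K-1)$.
\end{definition}

Since $m_1\leq m_2$, we always have $\kappa\geq0$. Condition (A1) gives $G(r)\leq a+rb$, so by concavity an anchor makes $G$ affine on $[1,K-1]$.

\begin{theorem}\label{thm:main}
\textit{(Characterization of adversarial consistency)}. Let $\ell$ be a regular surrogate for $K\geq2$ classes.
\begin{enumerate}
\item[(i)] Suppose $\ell$ has an anchor and $\kappa>0$. Then for every dimension, norm, distribution $P$ and predictor $f$,
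\begin{equation}\label{eq:linear}
\kappa\,\big(R(f)-R^*\big)\ \leq\ R_\ell(f)-R_\ell^* .
\end{equation}
In particular, $\ell$ is adversarially consistent.
\item[(ii)] There is a number $d_0(K)$, polynomial in $K$ and independent of $\ell$, with the following property. Suppose $\ell$ is adversarially consistent on $(\R^d,\|\cdot\|_p)$ for some $p\in[1,\infty]$ and $d\geq d_0(K)$. Then $\ell$ has an anchor and $\kappa>0$. Moreover, \eqref{eq:linear} fails on that space for every larger constant.
\end{enumerate}
\end{theorem}

When $K=2$, the pair $(a_1,b_1)$ is always an anchor, and $\kappa>0$ is the condition of \citet{frank2023}. The anchor becomes a restriction at $K=3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $f$ with $R_\ell(f)<\infty$, and write $t(z)=\sup_{x'\in B(x)}\ell_y(f(x'))$. Suppose $z,z'$ conflict and $t(z)\leq t(z')$. The score $s$ at a common point of their balls has $m_1(s)\leq t(z)$ and $m_2(s)\leq t(z')$. Hence
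\begin{equation}\label{eq:conflict}
t(z')\geq\tau,\qquad t(z)+t(z')\geq a+b,\qquad t(z)+(K-1)t(z')\geq a+(K-1)b .
\end{equation}
A label that is not predicted has loss at least $m_2$, so also $R(f)\leq P(t\geq\tau)$.

Let $\bar t$ be $t$ clipped to $[a,b]$, so that $t=\bar t+(t-b)_+-(a-t)_+$. Since $R_\ell(f)=\E t$, it suffices to prove
\begin{align}
\E\bar t&\geq a+(b-a)R^*+\kappa\,(R(f)-R^*),\label{eq:inner}\\
R_\ell^*&\leq a+(b-a)R^*+\E(t-b)_+-\E(a-t)_+ .\label{eq:outer}
\end{align}

\emph{Step 1: proof of \eqref{eq:inner}.} By (A1), $\delta:=b-\tau\geq0$. By (A2), $\kappa=b-a-K\delta$. As $\kappa>0$, every $\theta\in(0,\delta)$ satisfies $a+(K-1)\theta<\tau<b-\theta$. Partition the labeled points into
\[
U_\theta=\{t<a+(K-1)\theta\},\qquad W_\theta=\{t>b-\theta\},\qquad Z_\theta=\text{the rest}.
\]
Let $z\in U_\theta$ conflict with $z'$. Since $t(z)<\tau$, the first inequality of \eqref{eq:conflict} shows that $z'$ has the larger level. The third then gives $z'\in W_\theta$. So $U_\theta$, together with the points of $Z_\theta$ that have any one given label, is independent. We apply Lemma~\ref{lem:independent} and average over that label:
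\begin{equation}\label{eq:round}
R^*\leq\E\,\chi_\theta,\qquad\text{where }\chi_\theta=\mathbf 1_{W_\theta}+(1-1/K)\mathbf 1_{Z_\theta}.
\end{equation}
We claim that at every point
\[
K\int_0^\delta\chi_\theta\,d\theta+\kappa\,\mathbf 1\{t\geq\tau\}\ \leq\ \bar t-a .
\]
If $t<\tau$, the point is never in $W_\theta$, and it is in $Z_\theta$ only for $\theta\leq(t-a)/(K-1)$. The left side is then at most $(t-a)_+=\bar t-a$. If $t\geq\tau$, the point is in $Z_\theta$ for $\theta\leq b-\bar t$ and in $W_\theta$ otherwise. The left side is then $K\delta-(b-\bar t)+\kappa=\bar t-a$. Taking expectations and using \eqref{eq:round} gives $\E\bar t-a\geq K\delta R^*+\kappa R(f)$, which is \eqref{eq:inner}.

\emph{Step 2: proof of \eqref{eq:outer}.} Fix $\eta>0$. Choose a compact independent set $I$ with $P(I)\geq1-R^*-\eta$. Choose a compact set $A\subseteq I\cap\{t<a\}$ that misses at most $\eta$ of the mass of $I\cap\{t<a\}$. Let $s^y$ be the score from (A1), permuted so that label $y$ plays the role of label $1$.

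Define $g=f$ on the union of the balls of the points of $A$. Outside this union, let $g=s^y$ on $N_y(I)$, and $g=s^1$ at all remaining inputs. We bound the worst-case loss of $g$ at $z$ in three cases.
\begin{itemize}
\item If $z\in A$, it equals $t(z)=a-(a-t(z))_+$.
\item If $z\in I\setminus A$, it is at most $a+\eta$. Indeed, a point of $A$ whose ball meets that of $z$ has the same label as $z$, so on the overlap the loss is below $a$.
\item If $z\notin I$, it is at most $b+\eta+(t(z)-b)_+$.
\end{itemize}
Therefore
\begin{equation}\label{eq:splice}
R_\ell^*\leq a+(b-a)R^*+\E[(t-b)_+\mathbf 1_{I^c}]-\E[(a-t)_+\mathbf 1_I]+(b+1)\eta .
\end{equation}
For $\lambda\in(0,a)$, let $L_\lambda=\{t<a-\lambda\}$ and $M_\lambda=\{t>b+\lambda\}$. By the second inequality of \eqref{eq:conflict}, every point that conflicts with a point of $L_\lambda$ lies in $M_\lambda$. Thus $(I\setminus M_\lambda)\cup L_\lambda$ is independent, and its mass is at most $P(I)+\eta$. This says that $P(L_\lambda\setminus I)\leq P(M_\lambda\cap I)+\eta$. Integrating over $\lambda$ gives
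\[
\E[(a-t)_+\mathbf 1_{I^c}]\leq\E[(t-b)_+\mathbf 1_I]+a\eta .
\]
Combining this with \eqref{eq:splice} and letting $\eta\to0$ proves \eqref{eq:outer}.
\end{proof}

For the converse we test $\ell$ on three graphs. The first behaves like a clique on the $K$ labels, except that no three of its balls meet.

\begin{lemma}\label{lem:graphs}
\textit{(Test instances)}. For each $K\geq2$ there are integers $n,D\geq2$ and a triangle-free, properly labeled graph $\mathcal B$ with the following properties. It has $n$ vertices of each label. Each vertex has $D$ neighbors of each other label. No independent set has more than $n$ vertices. For $K\geq3$, define two further graphs.
\begin{itemize}
\item $\mathcal B'$ is $\mathcal B$ with a path $v,v',v''$ attached at a vertex $v$ of label $2$. The new vertices $v'$ and $v''$ have labels $1$ and $2$.
\item $\mathcal P$ consists of $K$ disjoint, properly labeled pentagons. The $j$-th contains a vertex $v_j$ of label $j$, and $v_1,\dots,v_K$ are joined into a clique.
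\end{itemize}
These graphs can be realized as instances in $(\R^d,\|\cdot\|_p)$ for all $p\in[1,\infty]$ and $d\geq d_0(K)$, where $d_0(K)$ is polynomial in $K$.
\end{lemma}

The construction is given in Appendix~\ref{app:graphs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: the tie gap.} Give $\mathcal B$ unit weights. The set $I_1$ of vertices with label $1$ is a maximum independent set. Let each other vertex divide its weight equally among its $D$ neighbors in $I_1$. Every load is $K-1$, so Lemmas~\ref{lem:profile}(ii) and~\ref{lem:attack} give $R_\ell^*\geq nG(K-1)$.

The graph is regular of degree at least two. By Hall's theorem, we can assign distinct incident edges to its vertices. Give every vertex the level $\tau$, and on the edge assigned to it predict the label of the other endpoint. By \eqref{eq:serve} this extends to a profile, which has cost $nK\tau$ and no winner. Now normalize the weights. For every $\eta>0$, Lemma~\ref{lem:profile}(i) gives a predictor with
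\[
R(f)-R^*=1/K,\qquad R_\ell(f)-R_\ell^*\leq\kappa/K+\eta .
\]
So consistency requires $\kappa>0$, and no larger constant can appear in \eqref{eq:linear}. This finishes the case $K=2$. Assume from now on that $K\geq3$.

\emph{Step 2: the entropy is affine.} Give $\mathcal B'$ unit weights. Both $I_1\cup\{v'\}$ and $I_1\cup\{v''\}$ are maximum independent sets. We use the second for an upper bound and the first for a lower bound.

Assign the level $a_{K-1}$ to $I_1$ and $b_{K-1}$ to the rest of $\mathcal B$. Assign $b_1$ to $v'$ and $a_1$ to $v''$. Every edge satisfies \eqref{eq:serve}, so $R_\ell^*\leq nG(K-1)+G(1)$.

Next take an optimal profile in which $I_1\cup\{v'\}$ wins. Attack it as in Step 1, except that $v$ diverts half its weight to $v'$, and $v''$ sends all its weight to $v'$. The load on $v'$ is $3/2$. The load on the $D$ neighbors of $v$ in $I_1$ drops by $1/(2D)$. Comparing Lemma~\ref{lem:attack} with the upper bound gives
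\begin{equation}\label{eq:jensen}
G(3/2)+D\,G\Big(K-1-\frac1{2D}\Big)\ \leq\ G(1)+D\,G(K-1).
\end{equation}
All four arguments lie in $[1,K-1]$. The chord of $G$ over this interval satisfies \eqref{eq:jensen} with equality, and $G$ lies on or above its chord. Hence $G$ meets the chord at the interior point $3/2$. By concavity,
\[
G(r)=a+rb\qquad(1\leq r\leq K-1)
\]
for some $a$ and $b$. This is (A2).

The only line that lies above $G$ and touches it at $3/2$ is $r\mapsto a+rb$. In particular $(a_{3/2},b_{3/2})=(a,b)$, so $0\leq a\leq b$ and $\tau\leq b$. Since $\kappa>0$, we also have $\tau>a$.

\emph{Step 3: the pair $(a,b)$ is attainable against all labels at once.} In $\mathcal P$, give the vertices of the $j$-th pentagon weight $w_j$, where $w_1=1$ and $w_j=2$ for $j\geq2$. Put $T=(2a+3b)\sum_jw_j$. For every finite vector $c\in\bigcup_yC_y$,
\begin{equation}\label{eq:pentagon}
R_\ell^*\leq T+\sum_jw_j(c_j-b)_+ .
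\end{equation}
To see this, give $v_j$ the level $\max(b,c_j)$, its two pentagon neighbors the level $a$, and the other two vertices the level $b$. Use $c$ on the central clique and \eqref{eq:serve} on the pentagon edges.

Let $I$ contain $v_1$, one vertex of the first pentagon not adjacent to $v_1$, and the two pentagon neighbors of each $v_j$ with $j\geq2$. It takes two vertices from every pentagon, so it has maximum weight. Take a profile of cost $R_\ell^*$ in which $I$ wins. Let $c\in C_1$ be its vector on the central clique, so that $c_j\leq t_{v_j}$. Write the sum of its levels on pentagon $j$ as $2a+3b+E_j$. Then $R_\ell^*=T+\sum_jw_jE_j$.

In each pentagon, the three losing vertices can place load $3/2$ on both winners. So $E_j\geq0$ by Lemma~\ref{lem:attack}. For $j\geq2$, the four vertices other than $v_j$ form two edges, each containing a winner and each of total level at least $G(1)=a+b$. So $E_j\geq c_j-b$. Together with \eqref{eq:pentagon}, these bounds give
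\begin{equation}\label{eq:excess}
E_j\geq(c_j-b)_+\quad(j\geq2),\qquad E_1\leq(c_1-b)_+ .
\end{equation}

In the first pentagon, the winner other than $v_1$ and its two neighbors have total level at least $G(2)=a+2b$. The one remaining losing vertex has level at least $\tau>a$. Hence $E_1>c_1-b$. With \eqref{eq:excess}, this forces $E_1=0$. So \eqref{eq:attack} is tight for the loads $3/2$ on this pentagon. By \eqref{eq:edge}, the line $r\mapsto t_{v_1}+rt'_{v_1}$ then lies above $G$ and touches it at $3/2$. It follows that $c_1\leq t_{v_1}=a$.

Finally, suppose $c_j>b$ for some $j\geq2$. Exchanging entries $1$ and $j$ of $c$ gives a vector in $C_j$. Applying \eqref{eq:pentagon} to this vector yields
\[
R_\ell^*\leq T+(c_j-b)+2\sum_{i\neq1,j}(c_i-b)_+<T+2\sum_{i\geq2}E_i=R_\ell^*,
\]
a contradiction. Thus $c\leq(a,b,\dots,b)$, which gives (A1).
\end{proof}

\paragraph{Guide to Practitioners} Testing a loss needs no data. One computes $G(1)$, $G(K-1)$ and $\tau$, and checks whether a single prediction meets Definition~\ref{def:anchor}. For common losses these are one-dimensional problems. The test must be repeated when the number of classes changes, since a binary guarantee does not carry over. Corollary~\ref{cor:power} gives a smooth loss that passes: with $\gamma=1+\log_2K$, the excess robust error is at most twice the excess adversarial risk of $1-\softmax_y^\gamma$. This is a statement about the objective, which is non-convex and may be hard to optimize.

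\takeaway{2}{With two classes, a surrogate is adversarially consistent as soon as it penalizes ties. With $K$ classes, one prediction must also stay optimal while the opposing mass grows from $1$ to $K-1$ times the mass of the predicted label.}

\section{Related Work}

\paragraph{Adversarial Consistency} \citet{bao2020} and \citet{awasthi2021} studied calibration and consistency of adversarial surrogates over restricted hypothesis classes. The closest work is the binary characterization of \citet{frank2023}, which followed the negative results of \citet{meunier2022} and uses the minimax theory of \citet{frank2024minimax}. \citet{frank2025} proves linear excess risk bounds in the binary case. Theorem~\ref{thm:main} contains the binary characterization, with a different proof, and gives the optimal distribution-free constant for each loss. For several classes, \citet{awasthi2022} and \citet{mao2023} prove $\mathcal H$-consistency bounds for specific losses built from the ramp. We know of no earlier necessary and sufficient condition for $K\geq3$.

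\paragraph{Optimal Robust Risk and Conflict Graphs} Conflict graphs and hypergraphs have been used to compute optimal robust risks \citep{yang2020,bhagoji2021,dai2023}. Multiclass dual formulations are given by \citet{trillos2023} for the error of randomized classifiers, and by \citet{trillos2025} for losses such as cross-entropy. These works determine the optimum of one risk, whereas we compare the minimizers of two. Our sufficiency proof adapts two classical tools for independent sets. Rounding by color classes in \eqref{eq:round} is due to \citet{hochbaum1983}, and the exchange argument after \eqref{eq:splice} is in the spirit of \citet{nemhauser1975}.

\paragraph{Relation to MDL and Generalized Entropy} The equivalence of maximum entropy and robust Bayes decisions is due to \citet{grunwald2004}. It was applied to MDL by \citet{verma2024} and to data mixing by \citet{thudi2025}. Our starting point is Proposition 4.4 of \citet{verma2024}, a sufficient condition for passing from a training loss to a decision cost over a fixed set of distributions. Requiring a transfer in all problems also constrains the entropy in the theory of quantizer design \citep{nguyen2009,duchi2018}. There the two entropies must agree up to scaling and affine terms. Here the constraint concerns only loads between $1$ and $K-1$.

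\section{Consequences}\label{sec:consequences}

We now apply the characterization to familiar losses. Unless a space is specified, ``consistent'' means adversarially consistent in all dimensions for a fixed $\ell_p$ norm. We use the following identity, valid whenever $(a,b)$ is an anchor:
\begin{equation}\label{eq:kappa}
\kappa=\big(2\tau-G(1)\big)-(K-2)(b-\tau).
\end{equation}
Since $b\geq\tau$, consistency requires $G(1)<2\tau$. This excludes every convex regular loss. Indeed, averaging $s$ with the score obtained by exchanging its two best labels gives $2\tau\leq m_1(s)+m_2(s)$.

\paragraph{Softmax Losses} The family below contains the mean absolute error at $\gamma=1$ and the generalized cross-entropy of \citet{zhang2018} at $\gamma<1$, up to scaling.

\begin{corollary}\label{cor:power}
\textit{(Power losses)}. For $\gamma>0$, the loss $\ell_y(s)=1-\softmax_y(s)^\gamma$ is consistent if and only if $\gamma>\log_2K$. In that case $\kappa=1-K2^{-\gamma}$.
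\end{corollary}
\begin{proof}
Here $\tau=1-2^{-\gamma}$ and $G(r)=1+r-\max_{1/2\leq q\leq1}[q^\gamma+r(1-q)^\gamma]$. If $\gamma\leq1$, concavity gives $G(1)=2\tau$. If $\gamma>1$, the maximum is at an endpoint, so $G(r)=\min\{r,(1+r)\tau\}$ and $\kappa=(1-K2^{-\gamma})_+$. When this is positive, $(0,1)$ is an anchor.
\end{proof}

\paragraph{Margin Losses} For margin losses the characterization holds in every normed space $\R^d$, including the line. Define $\phi(\pm\infty)$ by limits.

\begin{corollary}\label{cor:margin}
\textit{(Margin losses)}. Let $\phi\geq0$ be continuous and non-increasing. For any $d\geq1$ and any norm, the loss $\phi(s_y-\max_{j\neq y}s_j)$ is adversarially consistent if and only if some $\alpha^*$ minimizes both
\[
\phi(\alpha)+\phi(-\alpha)\qquad\text{and}\qquad\phi(\alpha)+(K-1)\phi(-\alpha)
\]
over $\alpha\in[0,\infty]$, and the second minimum is less than $K\phi(0)$.
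\end{corollary}

The proof is in Appendix~\ref{app:margin}. We give three applications.

The ramp $\phi(\alpha)=\min\{1,(1-\alpha)_+\}$ has $\alpha^*=1$ and $\kappa=1$ for every $K$.

The shifted sigmoid $\phi_\mu(\alpha)=1/(1+e^{\alpha-\mu})$ with $\mu>0$ was proposed by \citet{meunier2022} and is consistent for two classes. For $K$ classes it is consistent exactly when
\[
\mu>\ln(K-1).
\]
To see this, write $\phi_\mu(\alpha)+r\phi_\mu(-\alpha)=r+(\rho(\alpha)-r)/(1+e^{\alpha+\mu})$, where $\rho(\alpha)=(1+e^{\alpha+\mu})/(1+e^{\alpha-\mu})$ increases from $\rho(0)=e^\mu$. At $r=1$ the only minimizer is $\infty$. It is also a minimizer at $r=K-1$ if and only if $e^\mu\geq K-1$. In that case $\kappa=(e^\mu-K+1)/(1+e^\mu)$.

For $K\geq3$, no unbounded differentiable $\phi$ with $\phi'<0$ is consistent. Unboundedness excludes $\alpha^*=\infty$, and the strict inequality excludes $\alpha^*=0$. An interior $\alpha^*$ would satisfy $\phi'(\alpha^*)=\phi'(-\alpha^*)=(K-1)\phi'(-\alpha^*)$, which is impossible. For example, take $\phi(\alpha)=\phi_\mu(\alpha)+\eta e^{-\alpha}$ with $\mu>\ln(K-1)$ and $\eta>0$ small. Its tie gap is positive for both $2$ and $K$ classes, since some finite $\alpha$ still beats $\alpha=0$. It is therefore consistent for two classes, and fails for $K$ classes only because it has no anchor.

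\paragraph{Cross-Entropy} With two classes, the inconsistency of cross-entropy comes entirely from ties. Some minimizer of the surrogate risk, with possibly infinite scores, always yields an optimal robust classifier \citep{li2023,frank2024unique}. With three classes, the maximum entropy attack can force wrong predictions with a positive margin.

\begin{proposition}\label{prop:ce}
\textit{(Failure without ties)}. Let $K=3$, $d=1$ and $\ell_y(s)=-\ln\softmax_y(s)$. For every $N\geq1$ there is a finitely supported $P$ such that every minimizing sequence for $R_\ell$ eventually has robust accuracy at most $1/(2N)$, under any tie-breaking rule. A constant classifier has robust accuracy at least $1/3$.
\end{proposition}
\begin{proof}
Let $x_j=j\epsilon$ for $0\leq j\leq2N$, with labels $y_j$ cycling through $1,2,3$. Choose
\[
2/5<q_0<q_2<\dots<q_{2N}<1/2,\qquad q_{2i+1}=1-q_{2i}-q_{2i+2}\in(0,1/5).
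\]
Draw $i$ uniformly from $\{0,\dots,N-1\}$, and then draw $j\in\{2i,2i+1,2i+2\}$ with probability $q_j$. Let $P$ be the law of $(x_j,y_j)$, and let $Q^*$ be the law of $(x_{2i+1},y_j)$. Then $Q^*$ is an attack, with conditional entropy $H^*=\E[-\ln q_j]$. Decomposing the log loss under $Q^*$ gives
\begin{equation}\label{eq:kl}
R_\ell(f)\geq H^*+\frac1N\sum_{i=0}^{N-1}\mathrm{KL}\big(Q^*(\cdot\mid x_{2i+1})\,\big\|\,\softmax f(x_{2i+1})\big).
\end{equation}
Any input lies in the balls of at most three consecutive points $x_j$. Their labels are distinct. Their values $q_j$ sum to at most one, and to less than one if there are fewer than three. So some piecewise constant $f$ gives label $y_j$ probability at least $q_j$ throughout $B(x_j)$, for every $j$. Hence $R_\ell^*=H^*$, and $Q^*$ has maximum entropy.

Along a minimizing sequence, every divergence in \eqref{eq:kl} tends to zero. Eventually $y_{2i+2}$ has the unique largest score at $x_{2i+1}$, for every $i$. Neither $x_{2i}$ nor $x_{2i+1}$ is then robustly correct. Only $x_{2N}$ remains, and its mass is $q_{2N}/N<1/(2N)$.
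\end{proof}

\section{Discussion}

\paragraph{Conclusions} Adversarial consistency of a regular surrogate is decided by two conditions on the loss: a positive tie gap and an anchor. The first extends the binary criterion. The second appears only with three or more classes, where equally accurate classifiers can admit attacks of different entropy. Whenever consistency holds, it holds at a linear rate whose optimal constant is the tie gap.

\paragraph{Limitations and Future Work} Our results concern population risks over all Borel predictors, with deterministic classifiers as the benchmark. They do not cover restricted hypothesis classes or losses that treat the labels asymmetrically. For general regular losses, the necessity proof uses dimension polynomial in $K$. In lower dimension, further losses might be consistent, although Corollary~\ref{cor:margin} rules this out for margin losses. It remains to be seen whether the consistent losses identified here can be optimized well enough to improve robust accuracy in practice.

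\appendix

\section{Proof of Lemma~\ref{lem:graphs}}\label{app:graphs}

\subsection{The Graph $\mathcal B$}

We use two published facts. First, for $n=2^{3k}$ with $k$ large and not divisible by $3$, there is a triangle-free $D$-regular graph on $n$ vertices with $D=\Theta(n^{2/3})$, all of whose other adjacency eigenvalues are $O(n^{1/3})$ in absolute value \citep{alon1994}. Second, Hoffman's bound says that in a $\Delta$-regular graph with least eigenvalue at least $-\lambda$, where $\Delta,\lambda>0$, an independent set contains at most a fraction $\lambda/(\Delta+\lambda)$ of the vertices \citep{haemers2021}. Its use for product graphs follows \citet{alon2004}.

By the first fact, there is a triangle-free $D$-regular graph $\Gamma$ on $n=O(K^3)$ vertices, with $D\geq2$ and least eigenvalue at least $-D/(K-1)$. The vertices of $\mathcal B$ are the pairs $(g,y)\in V(\Gamma)\times[K]$, and $(g,y)$ has label $y$. Join $(g,y)$ to $(g',y')$ when $g$ is adjacent to $g'$ and $y\neq y'$.

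A triangle in $\mathcal B$ would project to a triangle in $\Gamma$, so there is none. Each vertex has $D$ neighbors of each other label. The eigenvalues of $\mathcal B$ are $(K-1)\nu$ and $-\nu$, as $\nu$ ranges over those of $\Gamma$. All are at least $-D$. By Hoffman's bound, an independent set contains at most a fraction $1/K$ of the $Kn$ vertices.

\subsection{Realizing the Graphs by Balls}

Two balls meet exactly when their centers are at distance at most $2\epsilon$.

\paragraph{The Case $p=\infty$} Given any graph, put distance $2\epsilon$ between adjacent vertices and $3\epsilon$ between other distinct vertices. This is a metric, and $x_v=(\operatorname{dist}(v,u))_u$ embeds it isometrically. Axis-parallel cubes that meet pairwise have a common point, so every clique has one.

\paragraph{The Case $p<\infty$} First take a triangle-free graph of maximum degree $\Delta\geq2$. Use one coordinate for each edge and one for each vertex. Let $x_v$ equal $1$ on the edges at $v$, $(\Delta-\deg v)^{1/p}$ on the coordinate of $v$, and $0$ elsewhere. Then $\|x_u-x_v\|_p^p$ is $2\Delta-2$ for adjacent vertices and $2\Delta$ for other distinct vertices. Rescale so that adjacent vertices are at distance $2\epsilon$. Cliques have at most two vertices, so this realizes $\mathcal B$, $\mathcal B'$ and a single pentagon.

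For $\mathcal P$, translate a realization of the $j$-th pentagon so that $v_j$ is at the origin. Append a coordinate equal to $\epsilon$ to all five points. Now $v_j$ has norm $\epsilon$, and the other four points have norm greater than $2\epsilon$. Place the $K$ pentagons in disjoint blocks of coordinates. The balls of $v_1,\dots,v_K$ all contain the origin. Any other two vertices from different pentagons are more than $2\epsilon$ apart.

In both cases the number of coordinates is polynomial in $K$. Padding with zeros gives every larger dimension. \qed

\section{Proof of Corollary~\ref{cor:margin}}\label{app:margin}

If $\alpha\geq0$ is the gap between the two largest scores, then $m_1=\phi(\alpha)$ and $m_2=\phi(-\alpha)$. Hence
\[
\tau=\phi(0),\qquad G(r)=\min_{\alpha\in[0,\infty]}[\phi(\alpha)+r\phi(-\alpha)].
\]
The score $(\alpha,0,\dots,0)$ has loss vector $(\phi(\alpha),\phi(-\alpha),\dots,\phi(-\alpha))$. So $(a_r,b_r,\dots,b_r)\in C_1$ for every $r$. A common minimizer $\alpha^*$ therefore gives the anchor $(\phi(\alpha^*),\phi(-\alpha^*))$, and sufficiency follows from Theorem~\ref{thm:main}(i).

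For necessity, suppose the loss is consistent. First put one unit of weight of each label at the origin. Every score has total loss at least $m_1+(K-1)m_2$, so $R_\ell^*\geq G(K-1)$. Use the score $(\eta,0,\dots,0)$ at the origin and $(0,\eta,0,\dots,0)$ elsewhere. This predictor has robust accuracy zero, and its surrogate risk tends to $K\phi(0)$ as $\eta\downarrow0$. Consistency thus forces $G(K-1)<K\phi(0)$. This is all that is needed when $K=2$.

For $K\geq3$, fix a unit vector $u$. Put one vertex of each label other than $2$ at the origin. Put vertices $v,v',v''$ with labels $2,1,2$ at $2\epsilon u$, $4\epsilon u$ and $6\epsilon u$. With unit weights, this is an instance consisting of a $K$-clique with a path attached at $v$.

Give the clique the levels $(a_{K-1},b_{K-1},\dots,b_{K-1})$, and give $v'$ and $v''$ the levels $b_1$ and $a_1$. This defines a profile, so $R_\ell^*\leq G(K-1)+G(1)$. The clique vertex of label $1$ and $v'$ form a maximum independent set. If $v$ divides its weight equally between them, their loads are $K-3/2$ and $3/2$. Lemmas~\ref{lem:profile}(ii) and~\ref{lem:attack} then give \eqref{eq:jensen} with $D=1$. As before, $G$ is affine on $[1,K-1]$. The line defined by a minimizer at $r=3/2$ must coincide with $G$ on this interval, so that minimizer is also optimal at $r=1$ and $r=K-1$. \qed

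\end{document}
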